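\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Dictatorship\\ in Fuzzy Group Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fuzzy group identification, each of $n\geq 3$ agents reports a degree of
membership for every agent, and the reports are merged into one fuzzy set.
The main theorem of Fioravanti and Tohm\'e (2022) states, under consensus and
independence axioms, which domain and range restrictions allow non-dictatorial
rules, which force a dictator, and which allow no rule.

We give a self-contained proof whose core is two profile constructions. The
statement needs some care. With one fixed acceptance threshold, and rejection
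meaning a degree strictly below it, the dictator decides who reaches the
threshold. With the hypotheses imposed at every threshold, she decides the
degrees themselves. One case is false as printed: ordinary independence on the
domain where each report contains a $0$ and a $1$. There we give a counterexample
and prove that one agent prevails whenever she reports $0$ or $1$.
\end{abstract}

\section{Introduction}

Suppose that the members of a department have to say which of them count as
statisticians. Some clearly do, some clearly do not, and for the rest a degree of
membership in the sense of Zadeh (1965) is a better answer than yes or no. The
department then needs a rule that turns the degrees proposed by its members into
collective ones.

Kasher and Rubinstein (1997), henceforth K-R, posed the yes-or-no version of this
question as ``Who is a J?''. Assume that there are at least three agents, and that
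every opinion, the collective one included, counts somebody in and leaves somebody
out. K-R show that consensus and independence then force a dictator. Alcantud and
de Andr\'es Calle (2017) introduce fuzzy aggregators for this problem, and Alcantud
et al.\ (2019) study dictatorship in fuzzy classification. Fioravanti and Tohm\'e
(2022), henceforth F-T, propose three fuzzy forms of the restriction of K-R. Their
Theorem~3 describes the rules that these allow.\footnote{Statements and numbering
refer to the arXiv text, 1912.05540.}

The work in that theorem lies in finding the dictator. F-T produce a semidecisive
coalition, extend its power from one agent to all, study intersections,
complements and supersets, and finally pass from semidecisive to decisive. This
takes more than twenty profiles, and is written out for three agents and one of the
two independence axioms. We use two constructions, valid for all $n\geq 3$ and for
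both axioms. In each of them the verdicts on all agents but one are known in
advance, and the range restriction supplies the last verdict.

The theorem cannot be proved in every literal sense, so we say at once what we
prove. F-T use a threshold $\alpha$ that is fixed in some of their arguments and
varies in others, and we treat both readings. For a fixed $\alpha\in(0,1]$, with
rejection meaning a degree below $\alpha$, Theorem~\ref{main} gives an agent who
decides who reaches $\alpha$. This is also the conclusion at which their proof
arrives. When the hypotheses hold for every $\alpha$, Corollary~\ref{exact} gives
the Dictatorial rule itself. The exception, under either reading, is ordinary
independence on the domain where every opinion contains a $0$ and a $1$. There the
printed claim is false, and we replace it by a necessary and sufficient condition.
Examples~\ref{exI}--\ref{exweak} show that these qualifications are needed.

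The closest earlier proofs concern the crisp theorem. Saporiti (2012) proves it
through the structure of the family of decisive coalitions. Maniquet and Mongin
(2016) treat three or more categories, and Cailloux et al.\ (2024) give an argument
that also covers two. Filmus (2025, 2026) obtains it within a classification of all
independent aggregators. For $n=3$ the crisp theorem is a case of Arrow's theorem
for strict rankings of three alternatives (see Szegedy and Xu, 2015; Filmus, 2025).
Hence the short proofs of Arrow's theorem are the most demanding comparison, in
particular those based on the pivotal voters of Barber\`a (1980), by Geanakoplos
(2005), Yu (2012) and Fey (2014). D'Antoni (2025) and Bonifacio (2026) give other
recent proofs.

We borrow from that literature. Our first step is a single move of the classical
field expansion argument. Taking a smallest coalition and splitting off one member
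is due to Arrow (1963). Leaving the other voters' views on one issue unspecified is
familiar from the pivotal voter proofs. Our contribution is to combine the last two
devices in one profile, with an arbitrary agent under judgment and arbitrary fuzzy
opinions about her. This removes the stage in which one proves neutrality, or shows
that the pivotal voters of different issues coincide. We also need no monotonicity
lemma, no closure property of decisive coalitions, and no crisp theorem to be
transferred to the fuzzy model. No external result is used.

Section~2 sets out the model. Section~3 shows the method on an easy case, the
liberal rule. Section~4 proves the main theorem and does not depend on Section~3.
Section~5 contains closing comments.

\section{Model and axioms}

The set of agents is $N=\{1,\dots,n\}$, with $n\geq 3$ unless stated otherwise. A
\emph{profile} is a matrix $P=(p_i(k))_{i,k\in N}$ with entries in $[0,1]$, where
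$p_i(k)$ is the degree that $i$ gives to $k$. The row $P_i$ is the opinion of $i$.
The \emph{column of $k$} is $(p_1(k),\dots,p_n(k))$, the list of opinions about
$k$. For a coalition $A\subseteq N$, we write $\one_A$ for the column equal to $1$
on $A$ and $0$ elsewhere.

A \emph{Fuzzy Collective Identity Function} (FCIF) assigns a membership function
$f^P:N\to[0,1]$ to each profile $P$ in its domain. A \emph{threshold} is a number
$\alpha\in(0,1]$. We omit $\alpha=0$, which every degree reaches. The following
axioms are those of F-T, with the threshold made explicit. Each is required for all
agents $k$ and all profiles $P,P'$ in the domain.

\begin{itemize}
\item \textbf{Fuzzy Consensus} (FC):
$\min_i p_i(k)\leq f^P(k)\leq\max_i p_i(k)$.
\item \textbf{Independence} (I): if $k$ has the same column in $P$ and $P'$, then
$f^P(k)=f^{P'}(k)$.
\item \textbf{Fuzzy Independence} (FI$_\alpha$): if
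$\{i:p_i(k)\geq\alpha\}=\{i:p'_i(k)\geq\alpha\}$, then $f^P(k)\geq\alpha$ if and
only if $f^{P'}(k)\geq\alpha$.
\end{itemize}

Under either I or FI$_\alpha$, the column of $k$ determines whether
$f^P(k)\geq\alpha$. This is why one argument serves for both. The last axiom is
used only in Section~3.

\begin{itemize}
\item \textbf{Fuzzy Liberalism} (FL$_\alpha$): $\max_j f^P(j)\geq\alpha$ if and
only if $\max_j p_j(j)\geq\alpha$.
\end{itemize}

\section{Liberalism}

The \emph{Strong Liberal} FCIF is given by $f^P(k)=p_k(k)$. The next result is
Theorem~1 of F-T without its monotonicity axiom, and the proof is a shortening of
theirs. Sung and Dimitrov (2005) found a similar redundancy in the crisp model.

\begin{teo}
On the domain of all profiles, an FCIF satisfies FC and, for every threshold
$\alpha$, both FI$_\alpha$ and FL$_\alpha$, if and only if it is Strong Liberal.
\end{teo}

\begin{proof}
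The Strong Liberal FCIF clearly satisfies the axioms. Conversely, given $P$ and
$k$, let $P'$ keep the column of $k$ and have zeros elsewhere. By FC, every other
agent gets degree $0$ at $P'$. So FI$_\alpha$ and then FL$_\alpha$ give
\[
f^P(k)\geq\alpha\iff f^{P'}(k)\geq\alpha\iff p_k(k)\geq\alpha .
\]
As this holds for every threshold, $f^P(k)=p_k(k)$.
\end{proof}

We kept one column and chose the others so that their verdicts were known. We now
do the same to find a dictator.

\section{Dictatorship}

Consider three classes of membership functions:
\begin{itemize}
\item $\FF^{*}$: those that take the value $1$ and the value $0$;
\item $\FF^{**}_\alpha$: those that take a value $\geq\alpha$ and a value
$<\alpha$;
\item $\FF^{***}$: those that are neither identically $1$ nor identically $0$.
\end{itemize}
We have $\FF^{*}\subset\FF^{**}_\alpha\subset\FF^{***}$. Let $\PP^{*}$,
$\PP^{**}_\alpha$ and $\PP^{***}$ be the sets of profiles all of whose rows lie in
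the corresponding class.\footnote{F-T print $\leq\alpha$ in the definition of the
middle class, but use $<\alpha$ in their proof. Example~\ref{exweak} deals with the
printed version. For the third class we follow the meaning it has in their
examples.} Every $x\in[0,1]^n$ is the column of any given agent in some profile of
$\PP^{*}$: give a second agent the column $\one_N$ and the rest $\one_\emptyset$.

An FCIF is \emph{Dictatorial} if there is an agent $d$ with $f^P=P_d$ for all $P$
in its domain. An agent $d$ is \emph{$\alpha$-decisive} (``fuzzy decisive'' in F-T)
if
\begin{equation}\label{dec}
f^P(k)\geq\alpha\iff p_d(k)\geq\alpha
\end{equation}
for all $k$ and all $P$ in the domain.

Parts 1--3 below correspond to the three parts of Theorem~3 of F-T, and part~4
replaces its false case. Corollary~\ref{exact} completes the statement by passing
from $\alpha$-decisive agents to Dictatorial FCIFs.

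\begin{teo}\label{main}
Let $n\geq3$ and $\alpha\in(0,1]$. Among the FCIFs that satisfy FC and at least one
of FI$_\alpha$ and I, the following hold.
\begin{enumerate}
\item Some FCIF $\PP^{***}\to\FF^{***}$ has no $\alpha$-decisive agent, and so is
not Dictatorial. It can be chosen to satisfy I as well as FI$_\beta$ for every
threshold $\beta$.
\item Every FCIF $\PP^{**}_\alpha\to\FF^{**}_\alpha$ has an $\alpha$-decisive
agent. Under FI$_\alpha$, so does every FCIF $\PP^{*}\to\FF^{**}_\alpha$. No FCIF
maps $\PP^{***}$ into $\FF^{**}_\alpha$.
\item Under FI$_\alpha$, every FCIF $\PP^{*}\to\FF^{*}$ has an $\alpha$-decisive
agent. No FCIF maps $\PP^{**}_\alpha$ or $\PP^{***}$ into $\FF^{*}$.
\item Under I, every FCIF $\PP^{*}\to\FF^{**}_\alpha$ has an agent $d$ such that
\eqref{dec} holds whenever $p_d(k)\in\{0,1\}$, and every FCIF $\PP^{*}\to\FF^{*}$
has an agent $d$ such that $f^P(k)=p_d(k)$ whenever $p_d(k)\in\{0,1\}$.
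\end{enumerate}
\end{teo}

\begin{proof}
\textbf{A non-dictatorial rule.} Fix $\gamma\in(0,1)$ and take the median operator
of Fung and Fu (1975):
\begin{equation}\label{med}
f^P(k)=\operatorname{median}\Bigl(\min_i p_i(k),\ \gamma,\ \max_i p_i(k)\Bigr).
\end{equation}
It satisfies FC and I. It satisfies FI$_\beta$, because $f^P(k)\geq\beta$ means
that some entry of the column is $\geq\beta$ if $\beta\leq\gamma$, and that all are
if $\beta>\gamma$. Only the column $\one_N$ yields $1$ and only $\one_\emptyset$
yields $0$, so it maps $\PP^{***}$ into $\FF^{***}$. No agent $d$ is
$\alpha$-decisive, since $\one_{\{d\}}$ and $\one_{N\setminus\{d\}}$ both yield
$\gamma$. This proves part~1.

\medskip
\textbf{Non-existence.} By FC, a profile whose rows all equal $q$ has outcome $q$.
The non-existence claims in parts 2 and 3 follow on taking
\[
q=(\tfrac{\alpha}{2},\dots,\tfrac{\alpha}{2})\in\FF^{***}\setminus\FF^{**}_\alpha
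\qquad\text{and}\qquad
q=(1,\tfrac{\alpha}{2},\dots,\tfrac{\alpha}{2})\in\FF^{**}_\alpha\setminus\FF^{*}.
\]

\medskip
\textbf{The dictator.} On the domain $\PP^{**}_\alpha$, call an entry \emph{high}
if it is $\geq\alpha$ and \emph{low} if it is $<\alpha$. On the domain $\PP^{*}$,
let high mean $1$ and low mean $0$. Likewise, call an agent \emph{accepted} or
\emph{rejected} if her collective degree is respectively $\geq\alpha$ or $<\alpha$
when the range is $\FF^{**}_\alpha$, and respectively $1$ or $0$ when it is
$\FF^{*}$. In all cases the domain and range restrictions say:
\begin{quote}
(R) If every row has a high entry and a low entry, then somebody is accepted and
somebody is rejected.
\end{quote}
As $\FF^{*}\subset\FF^{**}_\alpha$, the first claim of part~3 follows from part~2,
so we need the range $\FF^{*}$ only under I. Thus in every case to be treated, each
agent's column determines whether she is accepted, rejected or neither.

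Say that a coalition $A$ \emph{protects} $j$ if $j$ is not rejected when her column
is $\one_A$. By FC, $N$ protects everybody and $\emptyset$ protects nobody.

\medskip
\emph{Step 1. If $A$ protects $j$, then any $k\neq j$ is rejected whenever her
column $x$ is low throughout $A$.} Apply (R) to the profile
\[
\begin{array}{l|ccc}
 & k & j & \text{each remaining agent}\\ \hline
i\in A & x_i\ \text{(low)} & 1 & 1\\
i\notin A & x_i & 0 & 1
\end{array}
\]
in which there is a remaining agent because $n\geq3$. Agent $j$ is protected by $A$
and the remaining agents by $N$. So the rejected agent is $k$.

\medskip
Now let $A$ be a smallest coalition that protects at least one agent. Let $j$ be an
agent it protects, and pick $d\in A$.

\medskip
\emph{Step 2. Any $k\in N$ is accepted whenever her column $x$ has $x_d$ high.}
Choose $\ell\notin\{j,k\}$, where $k=j$ is allowed, and apply (R) to the profile
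\[
\begin{array}{l|ccc}
 & k & \ell & \text{each remaining agent}\\ \hline
i=d & x_d\ \text{(high)} & 0 & 0\\
i\in A\setminus\{d\} & x_i & 0 & 1\\
i\notin A & x_i & 1 & 0
\end{array}
\]
Agent $\ell$ is rejected by Step~1. The remaining agents are rejected because
$A\setminus\{d\}$ protects nobody. So the accepted agent is $k$.

\medskip
By Step~2, $\{d\}$ protects everybody. Step~1, applied to $\{d\}$ and any agent
other than $k$, then shows that $k$ is rejected whenever $x_d$ is low. Hence
\emph{whoever $d$ rates high is accepted, and whoever $d$ rates low is rejected.}

This is part~4 and the first claim of part~2. It remains to consider
$\PP^{*}\to\FF^{**}_\alpha$ under FI$_\alpha$. Round the entries $\geq\alpha$ of a
profile up to $1$ and the others down to $0$. The profile stays in $\PP^{*}$, and
by FI$_\alpha$ neither side of \eqref{dec} changes. Every entry is now high or low,
so \eqref{dec} holds.
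\end{proof}

A Dictatorial FCIF satisfies FC, I and every FI$_\alpha$, and it maps each class of
profiles into the corresponding class of membership functions. When the hypotheses
are imposed at all thresholds, it is the only possibility.

\begin{coro}\label{exact}
Let $n\geq3$. An FCIF that satisfies FC on a domain containing $\PP^{*}$ is
Dictatorial in each of the following cases.
\begin{enumerate}
\item[(a)] For every threshold $\alpha$, it satisfies FI$_\alpha$ and maps
$\PP^{*}$ into $\FF^{**}_\alpha$ (as it does if it maps $\PP^{*}$ into $\FF^{*}$).
\item[(b)] For every threshold $\alpha$, it satisfies FI$_\alpha$ or I, is defined
on all of $\PP^{**}_\alpha$, and maps $\PP^{**}_\alpha$ into $\FF^{**}_\alpha$.
\end{enumerate}
\end{coro}

\begin{proof}
For each $\alpha$, part~2 gives an agent $d_\alpha$ for whom \eqref{dec} holds on
$\PP^{*}$. By independence it holds on the whole domain, since every column occurs
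in $\PP^{*}$. If $\alpha<\beta$ and $d_\alpha\neq d_\beta$, the column
$\one_{\{d_\beta\}}$ would yield a degree both $\geq\beta$ and $<\alpha$. So one
agent $d$ satisfies \eqref{dec} at every threshold, which means that
$f^P(k)=p_d(k)$.
\end{proof}

The proof is now complete. The examples below explain why our statements differ
from the printed one.

\begin{exa}[Axiom I on $\PP^{*}$]\label{exI}
Let $f^P(k)=p_1(k)$ if $p_1(k)\in\{0,1\}$, and $f^P(k)=p_2(k)$ otherwise. This FCIF
satisfies FC and I. It maps $\PP^{*}$ into $\FF^{*}$, hence into every
$\FF^{**}_\alpha$. For any threshold $\alpha$, the columns $(1,0,\dots,0)$ and
$(\alpha/2,1,\dots,1)$ both yield $1$. The first shows that no agent other than $1$
is $\alpha$-decisive, and the second that agent $1$ is not. So on $\PP^{*}$, under
FC and I, the uniqueness claims in parts 2 and 3 of the theorem of F-T fail.

Part~4 cannot be improved, because its converse holds. If an FCIF on $\PP^{*}$ has
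an agent $d$ as described there, the $1$ and the $0$ in her row put the outcome in
the required range.
\end{exa}

\begin{exa}[One threshold]\label{exone}
Fix $\alpha$. Let $f^P(k)=p_2(k)$ if $p_1(k)$ and $p_2(k)$ both lie in
$(0,\alpha)$, and $f^P(k)=p_1(k)$ otherwise. This FCIF satisfies FC, I and
FI$_\alpha$. It maps $\PP^{*}$ into $\FF^{*}$ and $\PP^{**}_\alpha$ into
$\FF^{**}_\alpha$. Agent $1$ is its only $\alpha$-decisive agent, but the column
$(\alpha/2,\alpha/4,\dots,\alpha/4)$ yields $\alpha/4$. So hypotheses at a single
threshold do not make an FCIF Dictatorial.
\end{exa}

\begin{exa}[Two agents]\label{extwo}
For $n=2$, let $f^P(1)=\min_i p_i(1)$ and $f^P(2)=\max_i p_i(2)$. This FCIF
satisfies FC, I and every FI$_\alpha$. On $\PP^{*}$ its outcome is $(1,0)$ if both
rows are $(1,0)$, and $(0,1)$ otherwise. So it maps $\PP^{*}$ into $\FF^{*}$,
although either agent can be overruled.
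\end{exa}

\begin{exa}[Weak inequalities]\label{exweak}
Suppose that the middle classes are defined with $\leq\alpha$ in place of
$<\alpha$. For a fixed $\alpha\in(0,1)$, take the rule \eqref{med} with
$\gamma=\alpha$. It gives $f^P(k)\geq\alpha$ when $p_1(k)\geq\alpha$, and
$f^P(k)\leq\alpha$ when $p_1(k)\leq\alpha$. So it meets the weakened range
restriction without having an $\alpha$-decisive agent.

Corollary~\ref{exact}, on the other hand, remains true with the weak definitions. A
profile in our $\PP^{**}_\alpha$ lies in the weak class at $\alpha$ and also at
some threshold $\beta<\alpha$. The weak range restrictions then give its outcome a
value $\geq\alpha$ and a value $\leq\beta<\alpha$, so the hypotheses of the
corollary hold as we stated them.
\end{exa}

\emph{Remark on the two steps.} Step~1 uses only the half of (R) that says somebody
is rejected, and Step~2 brings in the other half. Neither half can be dropped. The
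rule $\min_i p_i(k)$ satisfies the first and the rule $\max_i p_i(k)$ the second,
and both satisfy FC, I and every FI$_\alpha$. If all degrees are restricted to $0$
and $1$, the same two steps prove the theorem of K-R.

\section{Conclusion}

For three or more agents, the dictator of the fuzzy group identification problem
can be named directly: she belongs to a smallest coalition able to save somebody
from rejection. Two profile constructions establish her power. The non-existence
results need only unanimous profiles, and one median rule gives the possibility
result under both independence axioms.

How much the dictator controls depends on the hypotheses. Under I on $\PP^{*}$, she
prevails when she reports $0$ or $1$. In the other dictatorial cases she decides
who reaches the given threshold, and she decides every degree when the hypotheses
hold at all thresholds.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}%
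\setlength{\itemsep}{0pt}}
\small
\item Alcantud, J.\,C.\,R. and de Andr\'es Calle, R. (2017). The problem of
collective identity in a fuzzy environment. \emph{Fuzzy Sets and Systems} 315,
57--75.
\item Alcantud, J.\,C.\,R., D\'iaz, S. and Montes, S. (2019). Liberalism and
dictatorship in the problem of fuzzy classification. \emph{International Journal of
Approximate Reasoning} 110, 82--95.
\item Arrow, K.\,J. (1963). \emph{Social Choice and Individual Values}, 2nd ed.
Wiley.
\item Barber\`a, S. (1980). Pivotal voters: a new proof of Arrow's theorem.
\emph{Economics Letters} 6, 13--16.
\item Bonifacio, A.\,G. (2026). Dictatorial profiles: a proof of Arrow's theorem.
arXiv:2610.11851.
\item Cailloux, O., Hervouin, M., Ozkes, A.\,I. and Sanver, M.\,R. (2024).
Classification aggregation without unanimity. \emph{Mathematical Social Sciences}
128, 6--9.
\item D'Antoni, M. (2025). From Condorcet's paradox to Arrow: yet another simple
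proof of the impossibility theorem. \emph{Social Choice and Welfare} 64, 961--970.
\item Fey, M. (2014). A straightforward proof of Arrow's theorem. \emph{Economics
Bulletin} 34, 1792--1797.
\item Filmus, Y. (2025). Aggregation of evaluations without unanimity.
arXiv:2502.20428.
\item Filmus, Y. (2026). Classification aggregation: a quantitative impossibility
theorem. arXiv:2605.17136.
\item Fioravanti, F. and Tohm\'e, F. (2022). Fuzzy group identification problems.
\emph{Fuzzy Sets and Systems} 434, 159--171. arXiv:1912.05540.
\item Fung, L.\,W. and Fu, K.\,S. (1975). An axiomatic approach to rational
decision making in a fuzzy environment. In \emph{Fuzzy Sets and Their Applications
to Cognitive and Decision Processes}, Academic Press, 227--256.
\item Geanakoplos, J. (2005). Three brief proofs of Arrow's impossibility theorem.
\emph{Economic Theory} 26, 211--215.
\item Kasher, A. and Rubinstein, A. (1997). On the question ``Who is a J?'': a
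social choice approach. \emph{Logique et Analyse} 160, 385--395.
\item Maniquet, F. and Mongin, P. (2016). A theorem on aggregating classifications.
\emph{Mathematical Social Sciences} 79, 6--10.
\item Saporiti, A. (2012). A proof for `Who is a J' impossibility theorem.
\emph{Economics Bulletin} 32, 494--501.
\item Sung, S.-C. and Dimitrov, D. (2005). On the axiomatic characterization of
``Who is a J?''. \emph{Logique et Analyse} 48, 101--112.
\item Szegedy, M. and Xu, Y. (2015). Impossibility theorems and the universal
algebraic toolkit. arXiv:1506.01315.
\item Yu, N.\,N. (2012). A one-shot proof of Arrow's impossibility theorem.
\emph{Economic Theory} 50, 523--525.
\item Zadeh, L.\,A. (1965). Fuzzy sets. \emph{Information and Control} 8, 338--353.
\end{list}

\end{document}
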